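\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\title{Hannan Consistency in Infinite Games\\ characterizations and equivalences.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\cA{\mathcal{A}}\newcommand\cB{\mathcal{B}}\newcommand\cG{\mathcal{G}}
\newcommand\cJ{\mathcal{J}}\newcommand\cX{\mathcal{X}}\newcommand\cY{\mathcal{Y}}
\newcommand\N{\mathbb{N}}\newcommand\R{\mathbb{R}}\newcommand\Z{\mathbb{Z}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\mix}{mix}
\newcommand\qed{\hfill$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\begin{document}
\maketitle

\begin{abstract}
A strategy is Hannan consistent if, along every sequence of moves of Nature, its average regret against each fixed action is asymptotically non-positive. No uniformity is required. We determine which games with Polish action spaces and a bounded Borel payoff admit such a strategy.

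In all of them, either a consistent strategy exists, or Nature can make one action beat the player by a constant at every stage. When she can also reverse the sign of payoffs, consistency is possible exactly when the action space is separable for the uniform distance along each sequence of her moves. The same condition characterizes approachability at every coordinate, and calibration for every rule of a family. The main step is a representation theorem for mixed actions, which contains a measure form of Silver's theorem on Borel equivalence relations. Swap regret behaves differently: in these games, making it vanish for each fixed swap mapping already requires the condition under which it can be made to vanish uniformly.
\end{abstract}

\subsection*{Introduction}

A player repeatedly picks an action, Nature repeatedly picks a state, and nothing is assumed about how she does it. Hannan~\cite{Han57} compared the player's average payoff with that of each constant action, and showed that in a finite game the shortfall, or \textsl{regret}, can be driven to zero. Blackwell's \textsl{approachability}~\cite{Bla56} and \textsl{calibration} are two other criteria of this kind. Perchet~\cite{Per13} explains how each of the three can be obtained from the others.

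With infinitely many actions, the supremum over actions may be taken before or after the limit in time. Perchet~\cite[Section 2.2.1]{Per13} argues for the second order, and calls a strategy \textsl{consistent} if
\begin{equation}\label{EQ:Cons}
\sup_{a\in\cA}\ \limsup_{n\to\infty}\ \frac1n\sum_{m=1}^n\Big(\rho(a,b_m)-\rho(x_m,b_m)\Big)\le 0,
\end{equation}
where $\rho$ is the payoff and $x_m$, $b_m$ are the moves of the player and of Nature. He obtains such strategies for equicontinuous payoffs on a compact set (Theorem 4.2 there, see also Stoltz \& Lugosi~\cite{StoLug07}), by passing to a countable dense family. Without regularity, the theorems of Lehrer on calibration, approachability and regret~\cite{Leh01,Leh02,Leh03} handle \textsl{almost every} rule, coordinate or action, with respect to a probability fixed in advance. This leaves open the basic question: in which games can \eqref{EQ:Cons} be achieved for \textsl{every} action?

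\medskip

The uniform notion is much better understood. Rakhlin, Sridharan \& Tewari~\cite{RakSriTew15} related it to the sequential fat-shattering dimension, that is, to the depth of certain finite trees. Hanneke, Livni \& Moran~\cite{HanLivMor21} and Daskalakis \& Golowich~\cite{DasGol22} proved the corresponding minmax theorems and built strategies that use only mixed actions. Dagan, Daskalakis, Fishelson \& Golowich~\cite{DagDasFis24} and Peng \& Rubinstein~\cite{PenRub24} showed that uniform external consistency implies uniform swap consistency. These conditions are far from necessary for \eqref{EQ:Cons}, which can be achieved in any game with countably many actions.

Non-uniform guarantees have been studied for the prediction of binary labels. Bousquet, Hanneke, Moran, van Handel \& Yehudayoff~\cite{BouHanMor21} characterized the classes that can be learned with finitely many errors when every finite prefix of the data fits some hypothesis. Lu~\cite{Lu24} characterized those with bounds depending on the hypothesis but not on the sequence. For error-free data and bounds depending on both, the same paper gives a necessary condition in terms of infinite trees, and Lu~\cite{Lu26} gives an order-theoretic characterization. In these works the learner sees the instance before predicting. In a game, one mixed action must answer all possible moves of Nature at once. This is the main difficulty here, and Example~\ref{EX:Omega} shows that it cannot be overcome by combinatorics alone.

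\bigskip

\textbf{Objectives and Structure of the paper}.

\noindent Action spaces are Polish and the payoff is bounded and Borel. No compactness or continuity is assumed unless stated.

\medskip
Section~\ref{SE:Regret} deals with arbitrary games. Theorem~\ref{TH:Dicho} states that consistency can only fail in the most extreme way: Nature can make a single action gain a fixed amount over the player at all stages. For lower semicontinuous payoffs, Theorem~\ref{TH:Lsc} turns this into a condition on the one-shot game.

\medskip
Section~\ref{SE:Signed} contains the main result, Theorem~\ref{TH:Main}. It concerns games in which Nature may reverse the sign of payoffs, such as binary prediction or linear optimization against a symmetric set.
\begin{quote}
\textsl{A consistent strategy exists if and only if, for every sequence $(b_n)$, the space $\cA$ is separable for the distance $\sup_n|\rho(a,b_n)-\rho(a',b_n)|$.}
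\end{quote}
In words, if countably many experts suffice once the sequence is known, then the player does not need to know it. The key is Theorem~\ref{TH:Rep}: under this condition, a payoff profile that is matched by some action on each countable set of moves is nearly matched on all moves by a single mixed action.

\medskip
Section~\ref{SE:Equiv} shows that the same condition is necessary and sufficient for Blackwell's theorem at every coordinate and for calibration with every checking rule. So the equivalences of \cite{Per13} persist without any uniformity.

\medskip
Section~\ref{SE:Swap} shows that the equivalence between external and swap regret does not persist. By Theorem~\ref{TH:Swap}, in signed games, the absence of regret against each fixed swap mapping forces the sequential fat-shattering dimension to be finite at every scale.

\medskip
Four technical lemmas are proved in the Appendix. Standard facts on Borel and analytic sets are quoted from Kechris~\cite{Kec95}.

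\section{Regret minimization}\label{SE:Regret}

\subsection{Consistency in arbitrary games}

The action spaces $\cA$ of the player and $\cB$ of Nature are non-empty Polish spaces, and $\rho:\cA\times\cB\to[-1,1]$ is Borel. For a Polish space $Z$, we denote by $\Delta(Z)$ the set of Borel probabilities on $Z$, which is Polish for the weak topology. We set $\rho(x,b)=\int\rho(a,b)\,dx(a)$; this mapping is Borel on $\Delta(\cA)\times\cB$ \cite[17.25]{Kec95}.

A \textsl{strategy} is a mapping $\sigma:\bigcup_{n\ge0}\cB^n\to\Delta(\cA)$, and $x_n=\sigma(b_1,\dots,b_{n-1})$.

\begin{definition}
A strategy is consistent if \eqref{EQ:Cons} holds for every sequence $(b_n)\in\cB^\N$.
\end{definition}

\begin{remark}\label{RM:Law}
We work with procedures in law, as in \cite[Section 1.3.1]{Per13}. If a behavioral strategy is almost surely consistent against each fixed sequence, then by Fatou's lemma the laws of its actions form a consistent strategy. The same holds for swap regret, so our impossibility results apply to behavioral strategies.

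Conversely, draw $a_n$ according to $x_n$. Realized and expected regrets differ by an average of bounded martingale differences that does not involve the action $a$ in \eqref{EQ:Cons}. So consistency holds almost surely, for all $a$ at once, whenever the play is a well-defined process. This is the case against each fixed sequence, against any strategy of Nature using countably many actions, and against all her strategies if $\sigma$ is Borel. The strategies of Theorem~\ref{TH:Lsc} are Borel. The others use the axiom of choice, and we do not claim that they depend measurably on Nature's past moves.
\end{remark}

For $\delta>0$, the \textsl{gap game} $\Gamma_\delta$ is played as follows. At stage $n$ the player announces $x_n\in\Delta(\cA)$, then Nature chooses $b_n\in\cB$. She wins if some $a\in\cA$ satisfies
\[\rho(a,b_n)>\rho(x_n,b_n)+\delta\quad\text{for every } n.\]

We say that the game is \textsl{$\delta$-covered} if there are countably many strategies $\sigma^k$, with moves $x_n^k$, such that for every sequence $(b_n)$ and every $a\in\cA$, some $k$ satisfies
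\[\rho(a,b_n)\le\rho(x^k_n,b_n)+\delta\quad\text{for all large } n.\]

\begin{theorem}\label{TH:Dicho}
The following are equivalent:
\begin{itemize}
\item[i)] there exists a consistent strategy;
\item[ii)] for every $\delta>0$, Nature has no winning strategy in $\Gamma_\delta$;
\item[iii)] for every $\delta>0$, the game is $\delta$-covered.
\end{itemize}
\end{theorem}
The proof combines the classical unfolding of games \cite[Section 21]{Kec95} with experts indexed by lists of errors, an idea of Ben-David, P\'al \& Shalev-Shwartz~\cite{BenPalSha09}. Determinacy was used in online learning in \cite{BouHanMor21}.

\medskip\noindent
\textbf{Proof:} A winning strategy of Nature in $\Gamma_\delta$ produces, against any $\sigma$, a sequence with regret at least $\delta$. So \textsl{i)} implies \textsl{ii)}. If \textsl{iii)} holds, gather the strategies associated with $\delta=1,\frac12,\frac13,\dots$ and aggregate them by Lemma~\ref{LM:Experts}. This gives \textsl{i)}.

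Assume \textsl{ii)} and fix $\delta$. Apply Lemma~\ref{LM:Unfold} to $E=\Delta(\cA)\times\cB$ and
\[R[(x,b)]=\{a\,;\ \rho(a,b)>\rho(x,b)+\delta\}.\]
Consider the game in which Nature answers $x_n$ by a pair $(b_n,k_n)\in\cB\times\N$, and wins if all the sets $V[(x_1,b_1),k_1,\dots,(x_n,b_n),k_n]$ are non-empty. If she loses, she does so at a finite stage, so this game is determined by the Gale--Stewart theorem \cite[20.1]{Kec95}. By point \textsl{c)} of the lemma, a winning strategy for her would also win $\Gamma_\delta$. Hence the player has a winning strategy $s$, which we view as a function of her past moves.

Given stages $m_1<\dots<m_j$ and integers $k_1,\dots,k_j$, with $j\ge0$ and $m_0=0$, consider the strategy that plays an arbitrary fixed action up to stage $m_j$, and
\[x=s(b_{m_1},k_1,\dots,b_{m_j},k_j)\]
at all later stages. There are countably many such strategies.

Fix $a$ and $(b_n)$. Starting from the empty list, we build a list such that $a$ belongs to the corresponding set $V$. If $a\in R[(x,b_m)]$ for the current $x$ and some $m>m_j$, append $m$ together with an integer $k$ that keeps $a$ in the set $V$; it exists by point \textsl{b)}. This cannot go on forever, since it would describe a play in which $s$ loses. When it stops, $\rho(a,b_m)\le\rho(x,b_m)+\delta$ for all $m>m_j$. \qed

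\subsection{Specific case of semicontinuous payoffs}

With some continuity, the experts can be taken constant.

\begin{theorem}\label{TH:Lsc}
Assume that every $\rho(\cdot,b)$ is lower semicontinuous. A consistent strategy exists if and only if there is a countable set $D\subset\Delta(\cA)$ such that
\begin{equation}\label{EQ:Dom}
\forall\, a\in\cA,\quad \inf_{x\in D}\ \sup_{b\in\cB}\ \Big(\rho(a,b)-\rho(x,b)\Big)\le0 .
\end{equation}
\end{theorem}
\textbf{Proof:} Under \eqref{EQ:Dom}, apply Lemma~\ref{LM:Experts} to the constant strategies $x\in D$.

Conversely, assume that a consistent strategy exists and fix $\delta>0$. Call a subset of $\cA$ \textsl{dominated} if there is $x\in\Delta(\cA)$ such that $\rho(a,\cdot)\le\rho(x,\cdot)+\delta$ for all its elements $a$. Let $O$ be the union of all open sets that are covered by countably many dominated sets. As $\cA$ has a countable basis, $O$ is itself so covered. It suffices to show that $F=\cA\setminus O$ is empty.

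If an open set $W$ meets $F$, then $W\cap F$ is not dominated, since otherwise $W\subset O$. Suppose $F\ne\emptyset$ and let $W_0=\cA$. Given an open set $W_{n-1}$ that meets $F$ and the move $x_n$, Nature can find $a\in W_{n-1}\cap F$ and $b_n$ such that $\rho(a,b_n)>\rho(x_n,b_n)+\delta$. By semicontinuity, this inequality holds on the closure of an open ball $W_n$ centered at $a$. We take its radius at most $1/n$ for a complete metric, and its closure inside $W_{n-1}$. These closures have a common point, so Nature wins $\Gamma_\delta$, a contradiction. \qed

The \textsl{signed game} is the game in which Nature chooses $(b,\eps)\in\cB\times\{-1,1\}$ and the payoff is $\rho^\pm(a,(b,\eps))=\eps\rho(a,b)$. If for each $b$ there is $b'$ such that $\rho(\cdot,b)+\rho(\cdot,b')$ is constant, it has the same regrets as the original game. For $S\subset\cB$, define the pseudo-distance
\[d_S(a,a')=\sup_{b\in S}|\rho(a,b)-\rho(a',b)|.\]

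\begin{corollary}\label{CR:Cont}
If every $\rho(\cdot,b)$ is continuous, the signed game admits a consistent strategy if and only if $\cA$ is separable for $d_\cB$.
\end{corollary}
\textbf{Proof:} In the signed game, \eqref{EQ:Dom} says that each $\rho(a,\cdot)$ is a uniform limit of mappings $\rho(x,\cdot)$ with $x\in D$. This implies separability. Conversely, take the Dirac masses on a countable $d_\cB$-dense set. \qed

So for signed games with continuous payoffs, the equicontinuity assumed in \cite[Theorem 4.2]{Per13} is necessary, once the compact distance is replaced by a separable one. For example, let Nature play in the unit ball of a separable Banach space, and the player in the dual ball with its weak-$\star$ topology. Consistent linear optimization is possible exactly when the dual space is separable.

\section{Signed games with Borel payoffs}\label{SE:Signed}

\subsection{Complete characterization}

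Corollary~\ref{CR:Cont} fails without continuity. The right condition only involves countable sets of moves.

\begin{definition}
The mapping $\rho$ is separable along sequences if $\cA$ is separable for $d_S$, for every countable $S\subset\cB$.
\end{definition}

\begin{definition}
Let $\gamma>0$ and $N\in\N\cup\{\infty\}$. A $\gamma$-tree of depth $N$ is a family of moves $b_s\in\cB$ and levels $r_s\in\R$, indexed by the finite sequences $s$ of signs of length less than $N$, with the following property. For every branch $\eps\in\{-1,1\}^N$, there is $a_\eps\in\cA$ such that, for all $n$ along the branch,
\[\eps_n\big(\rho(a_\eps,b_s)-r_s\big)\ge\gamma,\quad\text{where } s=(\eps_1,\dots,\eps_{n-1}).\]
A full tree is a $\gamma$-tree of infinite depth, for some $\gamma>0$.
\end{definition}

The supremum of the depths of finite $\gamma$-trees is the sequential fat-shattering dimension at scale $2\gamma$ \cite{RakSriTew15}. In a full tree, each infinite branch is realized by one action, which is much stronger than having unbounded depth.

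\begin{theorem}\label{TH:Main}
The following are equivalent:
\begin{itemize}
\item[i)] the signed game admits a consistent strategy;
\item[ii)] $\rho$ is separable along sequences;
\item[iii)] there is no full tree.
\end{itemize}
If they hold and $\rho$ takes finitely many values, some strategy has average regret at most $C/\sqrt n$, where $C$ depends on the action $a$ and on the sequence.
\end{theorem}

The proof is completed in Subsection~\ref{SE:Construct}. Three examples show what it has to accomplish.

\begin{example}\label{EX:Silver}
Consider a Borel equivalence relation on $\cA$ with uncountably many classes. Let $\cB=\cA^\N$, with $\rho(a,b)=0$ if $a$ is equivalent to some term of $b$, and $\rho(a,b)=1$ otherwise. Countably many moves name only countably many classes, so $\rho$ is separable along sequences. Yet every set meeting infinitely many classes has $\frac12$-trees of all finite depths, so $\cA$ is not a countable union of sets of finite dimension.

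If each $x_n$ is carried by countably many classes, Nature names them and the regret is $1$. So Theorem~\ref{TH:Main} implies that some probability is not carried by countably many classes and, by conditioning, that some probability vanishes on every class. This is a measure form of the Borel case of Silver's theorem~\cite{Sil80}. In particular, non-atomic mixed actions cannot be avoided.
\end{example}

\begin{example}\label{EX:Omega}
The Borel setting matters. Let $\cA=\cB$ be the set of countable ordinals, all subsets being measurable, and let $\rho(a,b)=1$ if $a>b$ and $0$ otherwise. This mapping is separable along sequences. By Ulam's theorem every probability on $\cA$ has a countable support. Nature can play above it, and any $a$ above all her moves gains $1$ at every stage.
\end{example}

\begin{example}
Signs matter too: without them, it is not enough to check \eqref{EQ:Dom} on each countable set of moves. Let $\cA=\cB=\N^\N$, with $\rho(a,b)=1$ if $a(i)>b(i)$ for all large $i$, and $0$ otherwise. Against any countable set of moves, one action always gets $1$. But given $x$, Nature can choose $b$ with $x\{a\,;\,a(i)>b(i)\}\le2^{-i}$ for all $i$, and then $\rho(x,b)=0$. So no strategy is consistent.
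\end{example}

The equivalence of \textsl{ii)} and \textsl{iii)} is a classical perfect set argument. Analogous conditions appear in the study of dual Banach spaces and fragmentability, see Stegall~\cite{Ste75} and Cascales \& Namioka~\cite{CasNam03}, and in model theory, see Morley~\cite{Mor65}.

\begin{lemma}\label{LM:Tree}
A full tree exists if and only if $\rho$ is not separable along sequences. In that case there is one whose levels are all equal, and for which $\eps\mapsto a_\eps$ is continuous.
\end{lemma}
\textbf{Proof:} The uncountably many actions $a_\eps$ of a full $\gamma$-tree are $2\gamma$-separated for $d_S$, where $S=\{b_s\}$.

Conversely, assume that $d_S$ is not separable, with $S$ countable. There are $\gamma>0$ and an uncountable set $T\subset\cA$ whose points are at mutual $d_S$-distance greater than $3\gamma$. Refine the Polish topology of $\cA$ so that $\rho(\cdot,b)$ is continuous for all $b\in S$ \cite[13.11]{Kec95}. After removing countably many points, $T$ has no isolated point.

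Say that $r\in\gamma\Z\cap[-1,1]$ \textsl{splits} an open set $W$ if, for some $b\in S$, both $W\cap\{\rho(\cdot,b)>r+\gamma\}$ and $W\cap\{\rho(\cdot,b)<r-\gamma\}$ meet $T$. An open set that meets $T$ contains two of its points, so some level splits it. Moreover, there are a level $r$ and an open set $W_\emptyset$ meeting $T$ such that $r$ splits all open subsets of $W_\emptyset$ that meet $T$. Otherwise, by shrinking once for each of the finitely many levels, we would reach an open set meeting $T$ that none of them splits.

Given $W_s$, let $b_s$ witness that $r$ splits it. Choose open sets $W_{s,\pm1}$ that meet $T$, have diameter at most $2^{-|s|}$ for a complete metric, and have their closures in $W_s\cap\{\pm(\rho(\cdot,b_s)-r)>\gamma\}$. Along each branch $\eps$ these sets shrink to a point $a_\eps$, which depends continuously on $\eps$. \qed

\subsection{Decomposition into flat sets}

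Fix $\gamma>0$. By induction on the countable ordinal $\alpha$, we define a family $\cJ_\alpha$ of Borel subsets of $\cA$ and the notion of an $\alpha$-flat set.
\begin{itemize}
\item[--] $\cJ_\alpha$ consists of the countable unions of sets, each of which is $\beta$-flat for some $\beta<\alpha$. In particular $\cJ_0=\{\emptyset\}$.
\item[--] A Borel set $V$ is \textsl{$\alpha$-flat} if there is a mapping $p:\cB\to\R$ such that
\[V\cap\big\{|\rho(\cdot,b)-p(b)|>\gamma\big\}\in\cJ_\alpha\quad\text{for every } b\in\cB.\]
\end{itemize}
The families $\cJ_\alpha$ increase with $\alpha$. They are stable under countable unions and, by induction, under taking Borel subsets. On a flat set, each move of Nature gives an almost constant payoff, except on a set of lower rank. This hierarchy is modeled on Morley's rank~\cite{Mor65}; compare also the ordinal Littlestone dimension of \cite{BouHanMor21}.

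\begin{lemma}\label{LM:Rank}
If there is no full tree, then for every $\gamma>0$ there is a countable ordinal $\alpha$ such that $\cA\in\cJ_\alpha$.
\end{lemma}
\textbf{Proof:} For $(b,r,\eps)\in E=\cB\times\R\times\{-1,1\}$, let
\[R[(b,r,\eps)]=\{a\,;\ \eps(\rho(a,b)-r)\ge\gamma/2\}.\]
We first claim that if a Borel set $V$ is not $\beta$-flat, then for some $(b,r)$ neither of the sets $V\cap R[(b,r,\pm1)]$ is in $\cJ_\beta$. Indeed, there is $b$ for which no value $p(b)$ is suitable; in particular $V\notin\cJ_\beta$. Since $\cJ_\beta$ is stable under countable unions, there is a smallest real $u$ such that $V\cap\{\rho(\cdot,b)>u\}\in\cJ_\beta$. Let $r=u-\gamma$. By minimality, $V\cap\{\rho(\cdot,b)>r+\gamma/2\}\notin\cJ_\beta$. Since the value $r$ is not suitable, $V\cap\{\rho(\cdot,b)<r-\gamma\}\notin\cJ_\beta$. This proves the claim.

Let $V[\cdot]$ be given by Lemma~\ref{LM:Unfold}. Consider labels $(b_s,r_s)$ for $|s|<n$ and $k_s\in\N$ for $0<|s|\le n$. They define words
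\[w_\emptyset=\emptyset\quad\text{and}\quad w_{s,\eps}=\big(w_s,(b_s,r_s,\eps),k_{s,\eps}\big).\]
The \textsl{leaves} of this labeling are the sets $V[w_s]$ with $|s|=n$. We call the labeling a \textsl{scheme} if all its leaves are non-empty. By point \textsl{a)} of Lemma~\ref{LM:Unfold}, schemes form an analytic subset of the Polish space of all finite labelings. So the relation ``$T'$ is a scheme that extends $T$ by one level'' is analytic. It is well-founded, because an infinite chain of extensions would give a full $\gamma/2$-tree by point \textsl{c)}. An analytic well-founded relation has a countable rank \cite[31.1]{Kec95}.

We show by induction on $\alpha$ that a scheme $T$ with no leaf in $\cJ_\alpha$ has rank at least $\alpha$. Let $\beta<\alpha$. No leaf of $T$ is $\beta$-flat. By the claim and point \textsl{b)}, $T$ has an extension with no leaf in $\cJ_\beta$. This extension is a scheme of rank at least $\beta$, so the rank of $T$ exceeds $\beta$, as required.

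The scheme of depth $0$ has the single leaf $\cA$, and its rank is countable. The result follows. \qed

\subsection{Representation by a single mixed action}

Lemma~\ref{LM:Rank} would be enough if the player could announce the profile $p$ of a flat set. But $p$ need not be close to the profile of any action, or of any countable mixture of actions (Example~\ref{EX:Silver}). The next theorem supplies a mixed action. It requires no regularity of $p$.

\begin{theorem}\label{TH:Rep}
Let $\rho$ be separable along sequences, let $p:\cB\to\R$ and let $0\le\delta<\delta'$. Assume that for every countable $S\subset\cB$, some $a\in\cA$ satisfies $|\rho(a,b)-p(b)|\le\delta$ for all $b\in S$. Then there exists $x\in\Delta(\cA)$ such that
\[\forall\, b\in\cB,\quad x\big\{a\,;\ |\rho(a,b)-p(b)|\le\delta'\big\}=1 .\]
\end{theorem}

If there were no such $x$, any probability could be mixed with another one lying far from it. Repeating this transfinitely would give probabilities vanishing on $\cJ_\alpha$ for every $\alpha$, in contradiction with Lemma~\ref{LM:Rank}. To pass limit stages we use a Baire-type argument on convex sets of probabilities. The way large sets are handled is inspired by Miller's proofs of dichotomy theorems~\cite{Mil12}, and by a simplification of them due to A.~Bernshteyn.

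Call $H\subset\Delta(\cA)$ \textsl{admissible} if it is analytic and contains the barycenter of every probability on $\Delta(\cA)$ that gives it mass one. (Analytic sets are universally measurable.) Admissible sets are convex and stable under countable intersections. By Lemma~\ref{LM:Mix}, every analytic set $H$ is contained in a smallest admissible set $\mix(H)$.

\medskip\noindent
\textbf{Proof of Theorem~\ref{TH:Rep}:} Flat sets and the families $\cJ_\alpha$ refer here to $\gamma=(\delta'-\delta)/2$. Suppose that no suitable $x$ exists. For a countable $S\subset\cB$, define the Borel sets
\[N_S=\bigcup_{b\in S}\big\{|\rho(\cdot,b)-p(b)|>\delta\big\}\quad\text{and}\quad N'_S=\bigcup_{b\in S}\big\{|\rho(\cdot,b)-p(b)|>\delta'\big\}.\]

\textsl{Step 1: distant probabilities.} Write $x\perp x'$ if there is a sequence $(b_i)\in\cB^\N$ such that
\[\sup_i|\rho(a,b_i)-\rho(a',b_i)|>2\gamma\quad\text{for $x\otimes x'$-almost every }(a,a').\]
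The displayed condition is Borel in $(x,x',(b_i))$ \cite[17.25]{Kec95}, so the relation $\perp$ is analytic. It has two properties.
\begin{itemize}
\item[(A)] If $x\perp x'$, both vanish on $\cJ_\alpha$, and $V$ is $\alpha$-flat, then $x(V)\,x'(V)=0$.
\item[(B)] For every $x$ there is a countable $S$ such that $x\perp x'$ whenever $x'(N_S)=0$.
\end{itemize}
For (A), let $p_V$ be a profile witnessing that $V$ is flat. Under $x$ and under $x'$, almost every $a\in V$ satisfies $|\rho(a,b_i)-p_V(b_i)|\le\gamma$ for all $i$. So the supremum above is at most $2\gamma$ almost everywhere on $V\times V$, which must be a null set.

For (B), the supremum of $x(N'_S)$ over countable sets $S$ is attained, by the union $S$ of a maximizing sequence. If it were less than one, then $x$ conditioned on $\cA\setminus N'_S$ would vanish on every $N'_{\{b\}}$, and would satisfy the conclusion of the theorem. So $x(N'_S)=1$. Finally, $d_S(a,a')>\delta'-\delta=2\gamma$ whenever $a\in N'_S$ and $a'\notin N_S$.

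\medskip
\textsl{Step 2: large and dense sets.} Call $K\subset\Delta(\cA)$ \textsl{large} if, for every countable $S$, it contains some $x$ with $x(N_S)=0$. By hypothesis $\Delta(\cA)$ is large. If a countable union is large, then so is one of its terms; otherwise the union of the corresponding sets $S$ gives a contradiction.

Call $H$ \textsl{dense} if it is admissible and meets every large admissible set. Dense sets are non-empty. If $H$ is dense and $K$ is large and admissible, then $H\cap K$ is large. Indeed, for each $S$ the set $K\cap\{x\,;\,x(N_S)=0\}$ is again large and admissible, so it meets $H$.

\medskip
\textsl{Step 3: a countable intersection of dense sets is dense.} Let $H_1,H_2,\dots$ be dense and let $H_0$ be large and admissible. We must find a point common to all of them. By Lemma~\ref{LM:Mix}, $H_i=F_i(\Delta(Z_i))$, where $Z_i$ is Polish and the continuous mapping $F_i$ sends closed convex sets to admissible sets. Endow $\Delta(Z_i)$ with the bounded Lipschitz distance associated with a complete metric on $Z_i$. It induces the weak topology, it is complete, and its balls are convex \cite[Chapter 11]{Dud02}.

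We construct closed convex sets $C_i^n\subset\Delta(Z_i)$, for $0\le i\le n$, which decrease with $n$ and have diameter at most $2^{-n}$, such that the admissible set
\[K_n=\bigcap_{i\le n}F_i(C_i^n)\]
is large. At step $n$, put $C_n^{n-1}=\Delta(Z_n)$. The set $\bigcap_{i\le n}F_i(C_i^{n-1})$ is large: it equals $H_0$ if $n=0$, and $K_{n-1}\cap H_n$ otherwise. Write each $C_i^{n-1}$ as a countable union of closed convex sets of diameter at most $2^{-n}$. The large set is then a countable union, indexed by the choice of one piece for each $i\le n$. One of these choices gives a large set, and it defines the sets $C_i^n$.

By completeness, $\bigcap_nC_i^n$ is a single point $\mu_i$. Pick $x_n\in K_n$ for each $n$. For every $i$, continuity of $F_i$ shows that $x_n$ converges to $F_i(\mu_i)$. So this point does not depend on $i$, and it belongs to every $H_i$.

\medskip
\textsl{Step 4: halving the mass of flat sets.} For a dense set $H$, let
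\[D(H)=\mix\Big(\Big\{\frac{x+x'}2\,;\ x,x'\in H,\ x\perp x'\Big\}\Big)\subset H.\]
The set of midpoints is analytic because $H$ and $\perp$ are. We check that $D(H)$ is dense. Let $K$ be large and admissible, take $x\in K\cap H$, and let $S$ be given by (B). Since $K\cap H$ is large, it contains some $x'$ with $x'(N_S)=0$. Then $x\perp x'$, and $(x+x')/2$ belongs to $K\cap D(H)$.

Assume that all elements of $H$ vanish on $\cJ_\alpha$ and give mass at most $c$ to an $\alpha$-flat set $V$. By (A), the midpoints above give mass at most $c/2$ to $V$. So do all elements of $D(H)$, since $\{x\,;\,x(V)\le c/2\}$ is admissible.

\medskip
\textsl{Step 5: conclusion.} For countable ordinals, define
\[G_0=\Delta(\cA),\qquad G_{\alpha+1}=\bigcap_{k\ge1}D^k(G_\alpha),\qquad G_\lambda=\bigcap_{\alpha<\lambda}G_\alpha\ \text{ for $\lambda$ a limit},\]
where $D^k$ is the $k$-th iterate of $D$. By Steps 3 and 4 and induction, $G_\alpha$ is dense and its elements vanish on every $\beta$-flat set with $\beta<\alpha$, hence on $\cJ_\alpha$. Since $G_\alpha$ is non-empty, $\cA\notin\cJ_\alpha$ for every countable $\alpha$. This contradicts Lemmas~\ref{LM:Tree} and~\ref{LM:Rank}. \qed

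\subsection{Construction of a consistent strategy}\label{SE:Construct}

\textbf{Proof of Theorem~\ref{TH:Main}:} Points \textsl{ii)} and \textsl{iii)} are equivalent by Lemma~\ref{LM:Tree}. If there is a full $\gamma$-tree, Nature follows it. At the node $s$ she plays $(b_s,\eps_n)$, with a sign such that $\eps_n(\rho(x_n,b_s)-r_s)\le0$. The action $a_\eps$ gains at least $\gamma$ at every stage. So \textsl{i)} implies \textsl{iii)}.

Assume \textsl{ii)} and \textsl{iii)}, and fix $\gamma>0$. Call $V\subset\cA$ \textsl{tracked} if there are countably many strategies $\sigma^k$ such that, for every sequence $(b_n)$ and every $a\in V$, some $k$ satisfies
\begin{equation}\label{EQ:Track}
|\rho(a,b_n)-\rho(x_n^k,b_n)|\le3\gamma\quad\text{for all large } n.
\end{equation}
A countable union of tracked sets is tracked. We show by induction that all sets of $\cJ_\alpha$ are tracked. It is enough to prove that if this holds for $\cJ_\alpha$, then every $\alpha$-flat set $V$ is tracked.

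Let $p$ witness that $V$ is flat, and let $V_b=V\cap\{|\rho(\cdot,b)-p(b)|>\gamma\}$. Each $V_b$ is in $\cJ_\alpha$, so it is tracked by some strategies $(\sigma^{b,k})_k$. If countably many sets $V_b$ cover $V$, we are done. Otherwise Theorem~\ref{TH:Rep} applies with $\delta=\gamma$ and $\delta'=2\gamma$, and gives a mixed action $x$.

Consider the constant strategy $x$ and, for each pair $(m,k)$, the strategy that plays $x$ up to stage $m$ and follows $\sigma^{b_m,k}$ afterwards. This family is countable. Fix $a\in V$ and $(b_n)$. If $a\in V_{b_m}$ for some $m$, one of the strategies indexed by $(m,k)$ satisfies \eqref{EQ:Track}. If not, then for every $n$,
\begin{equation}\label{EQ:Close}
|\rho(a,b_n)-\rho(a',b_n)|\le3\gamma\quad\text{for $x$-almost every } a',
\end{equation}
and the constant strategy satisfies \eqref{EQ:Track}. So $V$ is tracked.

By Lemma~\ref{LM:Rank}, $\cA$ is tracked. The signed game is therefore $3\gamma$-covered for every $\gamma>0$, and Theorem~\ref{TH:Dicho} gives \textsl{i)}.

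If $\rho$ takes finitely many values, choose $3\gamma$ smaller than the gaps between them. The differences in \eqref{EQ:Close} then vanish, and the same induction proves \eqref{EQ:Track} with $0$ in place of $3\gamma$. If $\sigma^k$ is exact after stage $n_0$, Lemma~\ref{LM:Experts} bounds the cumulative regret by $2n_0+4(k+1)\sqrt n$. \qed

\begin{remark}
Assume that $\rho$ takes values in $\{0,1\}$ and has no full tree. One of the strategies above predicts the labels $\rho(a,b_n)$ exactly from some stage on. A learner who follows a strategy minimizing its index plus its number of past errors thus makes finitely many errors. So for Borel classes, the necessary condition of Lu~\cite{Lu24}, conjectured there to be tight, is sufficient.
\end{remark}

\section{Equivalences between regret, approachability and calibration}\label{SE:Equiv}

We now read $\cA$ as a set of coordinates, or as a set of checking rules.

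\medskip
Let $\cG$ be the set of mappings from $\cA$ to $\R$ of the form $c+\rho^\pm(\cdot,y)$, where $c\in[-1,1]$, $y\in\Delta(\cB\times\{-1,1\})$, and $\rho^\pm$ is extended linearly. Consider a game with arbitrary action sets $\cX$ and $\cY$, for instance sets of mixed actions, and a vector payoff $g:\cX\times\cY\to\cG$. The negative orthant is \textsl{approachable at every coordinate} if the player can choose $\xi_n\in\cX$, as a function of Nature's past moves $\zeta_m\in\cY$, so that in every play
\[\forall\, a\in\cA,\quad\limsup_{n\to\infty}\frac1n\sum_{m=1}^ng(\xi_m,\zeta_m)(a)\le0.\]
Blackwell's condition on half-spaces reads
\begin{equation}\label{EQ:Black}
\forall\, q\in\Delta(\cA),\quad\inf_{\xi\in\cX}\ \sup_{\zeta\in\cY}\ \int g(\xi,\zeta)\,dq\le0 .
\end{equation}
It is always necessary, by Fatou's lemma.

\medskip
In the calibration game, Nature reveals a signal $b_n\in\cB$, the player predicts $p_n\in[0,1]$, and an outcome $\omega_n\in\{0,1\}$ is revealed. A deterministic forecaster is \textsl{smoothly calibrated for every rule} if, in every play,
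\[\lim_{n\to\infty}\frac1n\sum_{m=1}^nf(b_m)\,w(p_m)\,(\omega_m-p_m)=0\]
for every continuous $w:[0,1]\to\R$, for $f=1$ and for every $f=\rho(a,\cdot)$. Uniform guarantees for families of checking rules were studied by Foster, Rakhlin, Sridharan \& Tewari~\cite{FosRakSri11}.

\begin{theorem}\label{TH:Equiv}
The following are equivalent:
\begin{itemize}
\item[i)] the signed game admits a consistent strategy, i.e., $\rho$ is separable along sequences;
\item[ii)] in every game with payoffs in $\cG$ that satisfies \eqref{EQ:Black}, the negative orthant is approachable at every coordinate;
\item[iii)] some deterministic forecaster is smoothly calibrated for every rule.
\end{itemize}
If they fail, one strategy of Nature makes every forecaster, even a randomized one, almost surely fail to be calibrated.
\end{theorem}
The proof is given in the next two subsections.

\subsection{Using regret to get approachability, and conversely}

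Assume \textsl{i)}. We use the reduction of Abernethy, Bartlett \& Hazan~\cite{AbeBarHaz11}, which needs the regret minimizer to output probabilities on $\cA$. By Lemma~\ref{LM:Ext} and Theorem~\ref{TH:Main}, there is a consistent strategy in the game where Nature plays in $\Delta(\cB\times\{-1,1\})$. Let $q_n\in\Delta(\cA)$ be its $n$-th move. By \eqref{EQ:Black}, the player can choose $\xi_n$ with $\sup_\zeta\int g(\xi_n,\zeta)\,dq_n\le1/n$. He then writes $g(\xi_n,\zeta_n)=c_n+\rho^\pm(\cdot,y_n)$ and passes $y_n$ to the consistent strategy. For every $a\in\cA$,
\[g(\xi_n,\zeta_n)(a)\le\rho^\pm(a,y_n)-\rho^\pm(q_n,y_n)+\frac1n ,\]
and averaging gives \textsl{ii)}.

Conversely, let $\cX=\Delta(\cA)$, $\cY=\cB\times\{-1,1\}$ and $g(x,e)=\rho^\pm(\cdot,e)-\rho^\pm(x,e)$. The choice $x=q$ shows that \eqref{EQ:Black} holds, and an approachability strategy is a consistent one. So \textsl{ii)} implies \textsl{i)}.

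\subsection{Using approachability to get calibration, and conversely}

Assume \textsl{i)}. Add to $\cA$ an isolated point $*$ with $\rho(*,\cdot)=1$, and let $(w_k)$ be dense in the unit ball of continuous mappings on $[0,1]$. The mapping
\[\rho'\big((a,k),(b,p,\omega)\big)=\rho(a,b)\,w_k(p)\,(\omega-p)\]
is separable along sequences, since for each fixed $k$ its distances are bounded by those of $\rho$. So \textsl{ii)} holds for $\rho'$.

Let $\cX$ be the set of all mappings $\xi:\cB\to[0,1]$, let $\cY=\cB\times\{0,1\}$, and define $g(\xi,(b,\omega))=\rho'(\cdot,(b,\xi(b),\omega))$. Condition \eqref{EQ:Black} follows from the argument of Kakade \& Foster~\cite{KakFos04} and Vovk, Takemura \& Shafer~\cite{VovTakSha05}. Given $q$ and $b$, the mapping $\psi(p)=\int\rho(a,b)w_k(p)\,dq(a,k)$ is continuous. Take $\xi(b)=0$ if $\psi(0)\le0$, otherwise $\xi(b)=1$ if $\psi(1)\ge0$, and otherwise a zero of $\psi$. Then $\psi(\xi(b))(\omega-\xi(b))\le0$ for both outcomes.

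An approachability strategy makes the upper limit of the calibration score non-positive for every $f$ and every $w_k$, hence for every $w$ by density and scaling. Replacing $w$ by $-w$ gives \textsl{iii)}.

\medskip
If \textsl{i)} fails, Lemma~\ref{LM:Tree} gives a full $\gamma$-tree with a constant level $r$. Nature draws the outcomes as independent fair coins, follows the branch $\eps_n=2\omega_n-1$, and uses the move of the current node as the signal. Whatever the predictions,
\[\big(\rho(a_\eps,b_n)-r\big)(\omega_n-p_n)\ge\gamma\,|\omega_n-p_n|.\]
The right-hand side has conditional mean $\gamma/2$, so its average converges almost surely to $\gamma/2$. Hence, with $w=1$, the scores of $f=1$ and $f=\rho(a_\eps,\cdot)$ cannot both vanish. This completes the proof of Theorem~\ref{TH:Equiv}. \qed

\subsection{Using approachability to get $\Phi$-regret}

Given a family $\Phi$ of Borel mappings from $\cA$ to itself, a strategy has \textsl{no $\Phi$-regret} if, for every sequence $(b_n)$ and every $\phi\in\Phi$,
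\begin{equation}\label{EQ:Swap}
\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\int\Big(\rho(\phi(a),b_m)-\rho(a,b_m)\Big)\,dx_m(a)\le0 .
\end{equation}

\begin{corollary}\label{CR:Phi}
Assume that $\Phi$ is Polish, that $(\phi,a)\mapsto\phi(a)$ is Borel, and that $\kappa(\phi,(a,b))=\rho(\phi(a),b)$ is separable along sequences. Then some strategy has no $\Phi$-regret.
\end{corollary}
\textbf{Proof:} Apply point \textsl{ii)} of Theorem~\ref{TH:Equiv} to $\kappa$ and to the payoff $g(x,b)=\kappa(\cdot,x\otimes\delta_b)-\rho(x,b)$. To check \eqref{EQ:Black}, fix $q\in\Delta(\Phi)$ and let $Tx$ be the law of $\phi(a)$ under $q\otimes x$. As in Zhang, Anagnostides, Farina \& Sandholm~\cite{ZhaAnaFar24}, an almost invariant measure is enough. For any $x_0$, the average $x=\frac1N\sum_{i=0}^{N-1}T^ix_0$ satisfies
\[\int g(x,b)\,dq=\rho(Tx,b)-\rho(x,b)\le\frac2N\quad\text{for all } b.\]
\qed

This covers every countable family $\Phi$. It also covers the family of all continuous mappings when $\cA$ is compact and payoffs are equicontinuous, which is the case treated in \cite[Theorem 4.2]{Per13}.

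\section{Swap regret}\label{SE:Swap}

A strategy has \textsl{no swap regret} if \eqref{EQ:Swap} holds for every sequence and every Borel mapping $\phi$. As before, the speed of convergence may depend on both.

\begin{theorem}\label{TH:Swap}
If some strategy has no swap regret in the signed game, then for every $\gamma>0$ the depth of $\gamma$-trees is bounded.
\end{theorem}

The converse is known in a stronger form. Bounded depth at every scale makes the sequential Rademacher complexity vanish~\cite{RakSriTew15}, and swap regret can then be made to vanish uniformly in $\phi$ and in the sequence~\cite{DagDasFis24}. So in signed games the order of quantifiers, which is decisive for external regret, makes no difference for swap regret.

For instance, let $\cA=\cB=\N$, with $\rho(a,b)=1$ if $a\ge b$ and $0$ otherwise. Binary search gives $\frac12$-trees of every finite depth. In the signed game, external regret can be eliminated, and so can the regret for all pairwise substitutions of actions (Corollary~\ref{CR:Phi}), but swap regret cannot.

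\medskip
The difficulty is that a single mapping $\phi$ must be profitable at infinitely many stages. Nature will repeatedly drive the player away from the actions on which $\phi$ is already defined.

\medskip\noindent
\textbf{Proof:} Suppose that $\sigma$ has no swap regret and that there are $\gamma$-trees of all finite depths. Fix one tree of each depth, and let $S$ be the countable set of their moves. Note that $\gamma\le1$ and that all levels lie in $[-1,1]$. Let $\theta=\gamma/10$. Nature will only play moves $e_m\in S\times\{-1,1\}$, so no question of measurability arises.

Constant mappings $\phi$ show that $\sigma$ is consistent, so $\cA$ is separable for $d_S$ by Theorem~\ref{TH:Main}. Call a non-empty Borel set \textsl{precompact} if it is totally bounded for $d_S$. Every probability on $\cA$ gives mass at least $1-\theta$ to some precompact set. Indeed, balls are Borel, and for each $k\ge1$ a finite union of balls of radius $1/k$ has mass at least $1-\theta2^{-k}$; take the intersection of these unions.

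\medskip
\textsl{Step 1. For every precompact $F$, there is a finitely supported probability $y$ on $S\times\{-1,1\}$ such that}
\[M:=\sup_{a\in\cA}\rho^\pm(a,y)>\sup_{a\in F}\rho^\pm(a,y).\]
Let $a^1,\dots,a^K$ be a $\gamma/2$-net of $F$. Follow the tree of depth $N$ with independent fair signs $\eps_n$. Let $y$ be the empirical distribution of the signed moves, and $\bar r$ the average of the signed levels $\eps_nr_s$. The $K+1$ quantities $\rho^\pm(a^k,y)$ and $\bar r$ are averages of $N$ bounded martingale differences. So for $N$ large, there is a branch on which all are less than $\gamma/4$ in absolute value. For this branch,
\[\sup_{a\in F}\rho^\pm(a,y)<\frac{3\gamma}4<\gamma+\bar r\le\rho^\pm(a_\eps,y).\]

\textsl{Step 2. For every precompact $F$, every finite history has a strictly longer extension $(e_1,\dots,e_n)$ such that, for some $a^*\in\cA$,}
\begin{equation}\label{EQ:Phase}
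\frac1n\sum_{m=1}^nx_m(F)\le\theta\quad\text{and}\quad\frac1n\sum_{m=1}^n\Big(\rho^\pm(a^*,e_m)-\rho^\pm(x_m,e_m)\Big)\ge\frac\gamma2 .
\end{equation}
Take $y$ and $M$ from Step 1, and let $\eta=M-\sup_F\rho^\pm(\cdot,y)>0$. We continue the history at random. Divide the remaining stages into consecutive blocks, the $j$-th having length $L_j$ and ending at stage $n_j$, with $L_j/n_j\to1$. Block $j$ starts at the root of the tree of depth $L_j$. At each stage, with probability $\theta$, Nature draws $e_m$ from $y$. Otherwise the stage is a \textsl{tree stage}: at the current node $s$, she draws a fair sign $\eps_m$, plays $(b_s,\eps_m)$ and moves to the corresponding child. Put $Z_m=\eps_m(r_s-\rho(x_m,b_s))$ at tree stages, and $Z_m=0$ at the others.

Given the past, $Z_m$ has mean zero, and $\rho^\pm(x,e_m)$ has mean $\theta\rho^\pm(x,y)$ for every $x\in\Delta(\cA)$. Let $(a^i)$ be a sequence with $\rho^\pm(a^i,y)\to M$. By the law of large numbers for bounded martingale differences, there is a realization in which tree stages have frequency $1-\theta$, and the averages of
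\[Z_m,\qquad\rho^\pm(x_m,e_m)-\theta\rho^\pm(x_m,y),\qquad\rho^\pm(a^i,e_m)-\theta\rho^\pm(a^i,y)\quad(i\in\N)\]
all converge to zero. We fix this realization.

Consistency against each $a^i$ gives $\liminf_n\frac1n\sum_{m\le n}\rho^\pm(x_m,y)\ge M$. Since $\rho^\pm(x_m,y)\le M-\eta\,x_m(F)$, the average of $x_m(F)$ converges to zero.

Let $a_j^*$ realize a branch that extends the path followed in block $j$. The difference $\rho^\pm(a_j^*,e_m)-\rho^\pm(x_m,e_m)$ is at least $\gamma+Z_m$ at the tree stages of this block, and at least $-2$ at all other stages. Since $L_j/n_j\to1$, its average up to stage $n_j$ has a lower limit of at least $(1-\theta)\gamma-2\theta\ge7\gamma/10$. So \eqref{EQ:Phase} holds for $n=n_j$ and $j$ large.

\medskip
\textsl{Step 3.} Start from the empty history and a singleton $F_0$. Given $F_{k-1}$, extend the current history by Step 2. This gives a stage $t_k$ and an action $c_k$ satisfying \eqref{EQ:Phase} with $F=F_{k-1}$. Then choose a precompact set $F_k\supset F_{k-1}$ to which $\frac1{t_k}\sum_{m\le t_k}x_m$ gives mass at least $1-\theta$.

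This defines an infinite sequence of moves. Let $\phi$ be equal to $c_k$ on $F_k\setminus F_{k-1}$, for each $k\ge1$, and to the identity elsewhere. It is a Borel mapping. Up to stage $t_k$, the average mass outside $F_k\setminus F_{k-1}$ is at most $2\theta$. So the average regret against $\phi$ at stage $t_k$ is at least $\gamma/2-4\theta=\gamma/10$, for every $k$. This contradicts \eqref{EQ:Swap}. \qed

\section{Appendix}

\subsection{Game theory lemmas}

The first lemma is the usual exponential weight algorithm with a prior, see Cesa-Bianchi \& Lugosi~\cite{CesLug06}.

\begin{lemma}\label{LM:Experts}
Given strategies $(\sigma^k)_{k\ge1}$, there is a strategy such that, for every sequence $(b_m)$ and all $k$ and $n$,
\[\sum_{m=1}^n\Big(\rho(x_m^k,b_m)-\rho(x_m,b_m)\Big)\le4(k+1)\sqrt n .\]
\end{lemma}
\textbf{Proof:} On the block $2^j\le m<2^{j+1}$, let $\eta=2^{-j/2}$. Play the mixture of the $x_m^k$ with weights proportional to $2^{-k}e^{\eta U^k}$, where $U^k$ is the payoff of $\sigma^k$ since the start of the block. The total weight starts at one. By Hoeffding's lemma, its logarithm increases by at most $\eta\rho(x_m,b_m)+\eta^2/2$ at stage $m$. So on any initial part of the block, the regret against $\sigma^k$ is at most $k\log(2)/\eta+\eta2^{j-1}\le(k+1)2^{j/2}$. It remains to sum over the blocks with $2^j\le n$. \qed

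The second one allows infinitely many Borel constraints to be checked on finite stages.

\begin{lemma}\label{LM:Unfold}
Let $E$ be Polish and let $R\subset\cA\times E$ be Borel, with sections $R[e]\subset\cA$. There are sets $V[w]\subset\cA$, indexed by the words $w=(e_1,k_1,\dots,e_n,k_n)\in(E\times\N)^n$, such that $V[\emptyset]=\cA$ and
\begin{itemize}
\item[a)] for each $n$, the set of pairs $(a,w)$ with $a\in V[w]$ is Borel;
\item[b)] $V[w]\cap R[e]=\bigcup_kV[w,e,k]$;
\item[c)] if $V[e_1,k_1,\dots,e_n,k_n]\ne\emptyset$ for every $n$, then $\bigcap_nR[e_n]\ne\emptyset$.
\end{itemize}
\end{lemma}
\textbf{Proof:} There is a finer Polish topology on $\cA\times E$, with the same Borel sets, in which $R$ is closed \cite[13.1]{Kec95}. Fix a complete metric for it. For each $n$, let $(P^n_j)_{j\in\N}$ be a cover of $\cA\times E$ by Borel sets of diameter at most $1/n$. Let the integer $k_n$ encode a tuple $(j_1,\dots,j_n)\in\N^n$ through a bijection, and set
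\[V[w,e_n,k_n]=V[w]\cap R[e_n]\cap\big\{a\,;\ (a,e_i)\in P^n_{j_i}\text{ for all } i\le n\big\}.\]
Points \textsl{a)} and \textsl{b)} are clear. For \textsl{c)}, pick $a_n$ in the $n$-th set. For each $i$, the sequence $(a_n,e_i)_{n\ge i}$ is Cauchy and lies in $R$, so it converges to a point of $R$. It has the same limit in the original topology. Hence $a_n$ converges to some $a$, and $(a,e_i)\in R$ for every $i$. \qed

\subsection{Probability lemmas}

\begin{lemma}\label{LM:Mix}
Let $H\subset\Delta(\cA)$ be analytic and non-empty. There are a Polish space $Z$ and a continuous mapping $F:\Delta(Z)\to\Delta(\cA)$ such that $F(C)$ is admissible for every closed convex set $C$, and $\mix(H):=F(\Delta(Z))$ is the smallest admissible set containing $H$.
\end{lemma}
We also put $\mix(\emptyset)=\emptyset$.

\medskip\noindent
\textbf{Proof:} Write $H=f(Z)$ with $Z$ Polish and $f$ continuous, and let $F(\mu)=\int f(z)\,d\mu(z)$. This mapping is continuous, because $z\mapsto\int u\,df(z)$ is bounded and continuous whenever $u$ is. So $F(C)$ is analytic for every closed convex set $C$.

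Let $\nu$ be a probability that gives mass one to $F(C)$. By the Jankov--von Neumann theorem \cite[18.1]{Kec95}, the mapping $F:C\to F(C)$ has a universally measurable right inverse. Hence $\nu$ is the image under $F$ of a probability $\nu'$ on $C$. The barycenter $\mu$ of $\nu'$ lies in $C$; otherwise, by the Hahn--Banach theorem, a bounded continuous function on $Z$ would separate it strictly from $C$. By Fubini's theorem, $F(\mu)$ is the barycenter of $\nu$. So $F(C)$ is admissible.

Dirac masses show that $F(\Delta(Z))$ contains $H$. Each $F(\mu)$ is the barycenter of the image of $\mu$ under $f$, so it belongs to every admissible set containing $H$. \qed

\begin{lemma}\label{LM:Ext}
If $\rho$ is separable along sequences, then so is the linear extension of $\rho^\pm$ to $\cA\times\Delta(\cB\times\{-1,1\})$.
\end{lemma}
\textbf{Proof:} Otherwise, Lemma~\ref{LM:Tree} gives a full $\gamma$-tree with moves $y_s$, for which $\eps\mapsto a_\eps$ is continuous. For each node $s$, draw an i.i.d.\ sequence with law $y_s$. For each branch $\eps$, almost surely, the empirical averages of $\rho^\pm(a_\eps,\cdot)$ converge to $\rho^\pm(a_\eps,y_s)$ for all $s$. By Fubini's theorem, one draw has this property for almost every $\eps$ under the uniform probability, hence for uncountably many branches.

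Let $S$ be the countable set of elements of $\cB$ that appear in this draw. If two of these branches separate at the node $s$, then
\[d_S(a_\eps,a_{\eps'})\ge|\rho^\pm(a_\eps,y_s)-\rho^\pm(a_{\eps'},y_s)|\ge2\gamma .\]
So $\cA$ is not separable for $d_S$. \qed

\end{document}
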